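# Exact Outlier Mining in Any Metric Space: Competing with the Best Scanning Algorithm for Each Dataset

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object in a file of $n$ objects is an *outlier* if fewer than $k$ objects lie within distance $r$ of it. We consider algorithms that scan a read-only file, examine objects only through their distances, and never err in any metric space. The cost of a run is the number of scans times the number of objects held in memory; remembering numbers is free. Let $w$ be the least cost possible on one particular file, even for an algorithm written for that file, and let $z$ be the number of outliers. What determines $w$, and how close can an algorithm come without knowing the file?

We show that $w$ equals the width of the best hierarchy of pivots, up to a logarithmic factor and an additive $O(z)$. We then give one algorithm that, for every file and threshold, makes polylogarithmically many scans and holds $\tilde O(\sqrt{nw}+z)$ objects with high probability. If $w$ and $z$ are measured at the larger threshold $k+\Delta$, the bound becomes $\tilde O(\min\{\sqrt{nw},\,nw/\Delta\}+z)$. Both terms of the minimum are optimal up to logarithmic factors when $k=\Theta(n)$, $k\le n/3$, and $\Delta,\lceil\sqrt{nw}\rceil\le k/4$. For $\Delta=\Omega(n)$, the bound can also be met when stored numbers are charged, at an exponential CPU cost.

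**General Terms:** Algorithms, Theory

**Keywords:** Outlier, Metric Data, Pivot, Instance Optimality

## 1. INTRODUCTION

Most of the work in outlier mining goes into dismissing ordinary objects. An auditor who searches an archive of documents for unusual ones may end up reading only a handful. To guarantee that nothing was missed, however, the system must establish that each of the other documents has many similar ones.

Tao, Xiao and Zhou [19] showed that this can often be done in a few scans with little memory. They sample some centroids, count the objects within $r/2$ of each, and use the triangle inequality to dismiss whole balls at once. Their memory bound is a formula in the dataset itself, and it is very small on real data. Their algorithm SNIF adds a *prioritized flushing* policy, which decides during a scan which objects should stay in memory.

That formula describes one strategy. Another algorithm could pick better centroids, flush more cleverly, or chain many triangle inequalities together. This raises a question that, to our knowledge, has not been studied: *what is the least that any exact scanning algorithm must pay on a given dataset, and can a single algorithm approach this optimum on all datasets?*

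### 1.1 Problem Formulation

A *file* $R$ is a sequence of $n\ge2$ objects, in arbitrary order, with a metric $d$. Fix a radius $r>0$.

**DEFINITION 1** ([13, 19]). *The* **neighbors** *of $o$ are the objects $x\in R$ with $d(o,x)\le r$, including $o$. An* **outlier at threshold** *$K$ is an object with fewer than $K$ neighbors. We write $z_K$ for the number of such objects.*

**DEFINITION 2.** *A* **scanning algorithm** *reads $R$ in scans, each forward or backward. An object can enter memory only when it is read, and can be dropped at any time. The only operation on objects is to evaluate the distance between two that are in memory. The algorithm is* **exact** *if every answer it gives is the correct set of outliers, for every metric and every outcome of its random choices.*

**DEFINITION 3.** *A run that makes $p\ge1$ scans and holds at most $M\ge1$ objects at a time has* **cost** *$pM$. The* **optimum** *$w_K$ is the least cost of a run that gives an answer on $R$, over all exact algorithms for threshold $K$.*

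Thus $1\le w_K\le n$. The algorithm attaining $w_K$ may be designed for $R$, provided that it never errs on other files. Unless stated otherwise, only objects are charged, and evaluated distances may be remembered. This suits bulky objects such as pictures and movies. Section 4.3 charges for numbers as well.

Block nested loop, the three-scan method of [19] and DOLPHIN [2] are all scanning algorithms. So is SNIF, once the objects of its verification file are re-read from $R$, which at most doubles its scans.

We write $L=\lceil\log_2n\rceil$, and $\tilde O$ hides powers of $L$.

### 1.2 Contributions and Paper Organization

Our first contribution is a description of the optimum (Theorem 1). Whatever an exact algorithm flushes, and however long its chains of inference are, its proof that the non-outliers are ordinary can be replaced by a fixed hierarchy of pivots. The new proof uses a single triangle inequality per pair and costs only $O(L)$ times more.

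The second is an algorithm, SPIN (*scan with pivot induction*), that finds good pivots without knowing the file (Theorem 2). It is exact for threshold $k$ and makes $O(L^4)$ scans. For any $0\le\Delta\le n-k$, with high probability it holds

$$\tilde O\Big(\min\Big\{\sqrt{n\,w_{k+\Delta}},\ \frac{n}{\Delta}\,w_{k+\Delta}\Big\}+z_{k+\Delta}\Big)\tag{1}$$

objects. Two cases stand out:

- With $\Delta=0$, the bound is $\tilde O(\sqrt{nw_k}+z_k)$. Nothing is assumed about the data, its order, or the number of objects near the threshold.
- With $\Delta=k$, where $k\le n/2$ is a fixed fraction of $n$ as in [19], the bound is $\tilde O(w_{2k}+z_{2k})$. Apart from the term $z_{2k}$, SPIN is then within polylogarithmic factors of *every* exact scanning algorithm run at twice the threshold, on *every* file.

When $\Delta=\Omega(n)$, a variant achieves the same bound with numbers charged, using exponential CPU time (Theorem 3).

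The third contribution is a set of lower bounds. For $k=\Theta(n)$, the minimum in Formula 1 is optimal in the range stated in the abstract (Theorem 4). A constant number of scans cannot give polylogarithmic overhead on all files (Theorem 5). At $\Delta=0$, Formula 1 becomes unattainable if numbers are charged (Theorem 6). We do not show that the additive term $z_{k+\Delta}$ is necessary.

Section 2 explains why sampled centroids can be far from optimal. Section 3 characterizes the optimum, and Section 4 presents the algorithms. Section 5 discusses earlier work, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. PITFALLS OF SAMPLED CENTROIDS

Let $n_o$ be the number of objects within $r/2$ of $o$. With $s$ sampled centroids, the memory bound of [19, Formula 4] is

$$s+\sum_{o\in R}\Big(1-\frac{n_o}{n}\Big)^s+(k-1)\,s\cdot\frac{|\{o:n_o<k\}|}{n}.\tag{2}$$

Take $r=2$ and a *star*: one object is at distance 1 from all the others, which are at distance 2 from each other. Every leaf has $n_o=2$. Formula 2 is therefore at least $s+(n-1)(1-2/n)^s\ge n/4$ for every $s$. Yet keeping the center in memory proves that all pairs are neighbors, so $w_K\le4$ for every $K\le n$. For $k\le n/2$, Formula 1 with $\Delta=n-k$ is polylogarithmic.

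Useful centroids may thus be rare, and must be searched for. They may also be useful in only one stretch of the file, so that the best algorithm keeps replacing them. We first show that such replacement can be given a simple form.

## 3. RATIONALE OF OUR TECHNIQUE

### 3.1 What an Exact Run Must Know

The *evaluation graph* $G$ of a run has an edge of length $d(x,y)$ for every pair evaluated. Let $d_G$ denote shortest-path distance in $G$.

**LEMMA 1.** *Suppose that a run of an exact algorithm for threshold $K$ gives an answer. Then every object $o$ with at least $K$ neighbors has at least $K$ objects $x$ with $d_G(o,x)\le r$.*

PROOF. Let $\Lambda$ exceed $r$ and all distances in $R$. The function $\min\{d_G,\Lambda\}$ is a metric, and it agrees with $d$ on the edges of $G$. With the same random choices, the algorithm gives the same answer on this metric. The answer omits $o$, so $o$ has at least $K$ neighbors in the new metric. $\square$

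Picture a head that moves along the file, and that returns to the other end between two scans in the same direction. Each passage of the head over the gap between two consecutive objects is a *crossing* of that gap. The objects in memory at that moment are *carried* over the gap.

**LEMMA 2.** *In a run with $p$ scans and memory $M$:*

*(i) at most $pMn$ distinct pairs are evaluated;*

*(ii) each gap is crossed at most $2p$ times;*

*(iii) when two objects on opposite sides of a gap are compared, one of them has already been carried over it.*

PROOF. Each of the at most $pn$ reads brings fewer than $M$ new pairs together in memory, which gives (i). Each scan and each return crosses a gap at most once, which gives (ii). For (iii), the object that entered memory first remained there while the head traveled to the other. $\square$

### 3.2 Every Exact Algorithm Hides a Pivot System

Split the file into two consecutive halves whose sizes differ by at most one, and recurse down to single objects. The resulting intervals with at least two objects are the *segments*; $R$ itself is one. There are $n-1$ segments, and each object lies in at most $L$ of them.

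**DEFINITION 4.** *An object $h$* **links** *$o$ to $x$ if $d(o,h)+d(h,x)\le r$, where $h=o$ and $h=x$ are allowed. A* **pivot system** *for threshold $K$ assigns a set $H_J\subseteq J$ to each segment $J$, with the following property. For every $o$ with at least $K$ neighbors, there are $K-1$ other objects $x$, each linked to $o$ by a member of some $H_J$ with $o,x\in J$. The* **width** *of the system is $\max_J|H_J|$, and $\pi_K$ is the least possible width.*

To *probe $h$ in $J$*, where $h\in J$, is to evaluate the distances from $h$ to all of $J$. One forward and one backward scan suffice: in each, keep $h$ from the moment it is read until the head leaves $J$. Hence up to $s$ probes in every segment can be done together in two scans with memory $sL+1$.

**THEOREM 1.** *For every file and every threshold $K\le n$,*

$$\pi_K/2\ \le\ w_K\ \le\ 2\,(L\,\pi_K+z_K+1).$$

PROOF. Take a run of cost $pM=w_K$. Let $H_J$ consist of the objects of $J$ that are ever carried over the gap between the two halves of $J$. By Lemma 2(ii), $|H_J|\le2w_K$.

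Let $o$ have at least $K$ neighbors. By Lemma 1, $K-1$ other objects $x$ are joined to $o$ by paths in $G$ of length at most $r$. For one such path, let $J$ be the smallest segment containing all its vertices. The path has an edge between the two halves of $J$. By Lemma 2(iii), one endpoint $h$ of that edge belongs to $H_J$. Since $h$ lies on the path, $d(o,h)+d(h,x)\le r$. The sets $H_J$ therefore form a pivot system, and $\pi_K\le2w_K$.

Conversely, consider an algorithm in which the positions of an optimal system and of the outliers are hard-coded. It probes each $H_J$ in $J$, and probes the outliers in $R$. It answers if the evaluated distances and the triangle inequality determine the status of every object. Otherwise it loads the whole file. This algorithm is exact, and on $R$ it answers after two scans with memory $L\pi_K+z_K+1$. $\square$

The last argument will be reused: if probing $s$ suitable objects in $R$ settles every object, then $w_K\le2(s+1)$.

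## 4. THE SPIN TECHNIQUE

Theorem 1 says that good pivots exist. To find them, SPIN tests candidates on a sample of pairs that are neighbors but are not yet known to be. The difficulty is that the optimal pivots may link only a tiny fraction of these pairs, so that the sample misses their contribution. However, this happens only for objects that have far more unconfirmed neighbors than they need, and such objects make progress when compared with random objects. Balancing the two cases gives the square root in Formula 1.

### 4.1 One Round

SPIN keeps a table of evaluated distances, including $d(x,x)=0$. An object $x$ is a *confirmed* neighbor of $o$ if the table shows that some object links $o$ to $x$. The *debt* of $o$ is

$$\delta(o)=\max\{0,\ k-(\text{number of confirmed neighbors of }o)\},$$

except that $\delta(o)=0$ once $o$ has been probed in $R$. Debts never increase. When all are zero, SPIN reports the objects that were probed in $R$ and have fewer than $k$ neighbors. This answer is always correct.

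Within a round, $\delta(o)$ and the set $U(o)$ of unconfirmed true neighbors of $o$ refer to the start of the round. Put

$$U_J(o)=U(o)\cap J,\qquad\Phi_J=\sum_{o\in J}\delta(o),\qquad\Phi=\Phi_R\le n^2.$$

A round has positive integer parameters $m$ and $T$. Let $b=mT$ and $N=500\,mL^2$.

1. Probe in $R$ the $b$ objects of largest debt (all objects if $b\ge n$), and also $b$ independent uniformly random objects.

2. In each segment $J$ with $\Phi_J>0$, draw $N$ objects independently, choosing $o$ with probability $\delta(o)/\Phi_J$. Probe them in $J$. This reveals their sets $U_J(o)$.

3. For each draw $o$, put
$$q_J(o)=\min\{1/\delta(o),\ T/|U_J(o)|\},$$
where $T/0=\infty$. Make $T$ independent trials. A trial returns any given member of $U_J(o)$ with probability $q_J(o)/T$, and returns nothing with the remaining probability. The object $o$ and the returned objects form a *test*. Probe the returned objects in $J$.

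4. A set $P\subseteq J$ *passes* a test if some member of $P$ links $o$ to one of the returned objects. The table now determines this for every $P\subseteq J$. Greedily choose a set $P_J$ of at most $m$ objects to pass as many tests of $J$ as possible, and probe $P_J$ in $J$.

By the greedy bound for maximum coverage [15], $P_J$ passes at least $1-1/e>1/2$ times as many tests as any set of at most $m$ objects. Steps 1 and 2 can share their scans. A round therefore takes six scans and holds $O(NTL)=O(bL^3)$ objects.

### 4.2 Analysis

We use the following form of the Chernoff bound.

**LEMMA 3.** *Let $\hat f$ be the average of $N$ independent copies of a variable $Y\in[0,1]$ with mean $f$, and let $\eta>0$. Each of the inequalities $\hat f\le2f+\eta$ and $\hat f\ge f/2-\eta$ fails with probability at most $e^{-N\eta}$.*

PROOF. By convexity, $\mathbb E e^{Y}\le1+(e-1)f\le e^{2f}$ and $\mathbb E e^{-Y}\le1-(1-1/e)f\le e^{-f/2}$. Apply Markov's inequality to $e^{N\hat f}$ and $e^{-N\hat f}$. $\square$

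**LEMMA 4.** *Let $K=k+\Delta\le n$ with $\Delta\ge0$. Suppose that*

$$m\ge2w_K,\qquad b\ge z_K,\qquad T\cdot\max\{b,\Delta\}\ge n.\tag{3}$$

*Then, from any state, a round reduces $\Phi$ by at least $\Phi/(150L)$ in expectation.*

PROOF. Assume $\Phi>0$, and divide the objects of positive debt into three types:

1. objects with fewer than $K$ neighbors;
2. other objects with $|U(o)|>T(\delta(o)+\Delta)$;
3. all the rest.

One type holds debt at least $\Phi/3$.

*Type 1.* There are at most $z_K\le b$ such objects. The $b$ largest debts thus sum to at least $\Phi/3$, and Step 1 cancels them.

*Type 2.* The existence of such an object implies $T\Delta<n$, so Condition 3 gives $Tb\ge n$. For each such $o$, choose $\delta(o)$ disjoint subsets of $U(o)$ of size $T$. Each subset contains a random object of Step 1 with probability $1-(1-T/n)^b\ge1-1/e$. Each subset that does gives $o$ a new confirmed neighbor. The expected reduction is at least $(1-1/e)\Phi/3$.

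*Type 3.* Below, sums range over segments and objects of positive debt. For $P\subseteq J$ and $o\in J$, let $c_J(o,P)$ be the number of members of $U_J(o)$ that $P$ links to $o$. A test drawn for $o$ is passed by $P$ with probability $1-(1-y/T)^T$, where $y=c_J(o,P)\,q_J(o)\le T$. This probability lies between $(1-1/e)\min\{1,y\}$ and $\min\{1,y\}$.

Let $f_J(P)$ be the probability that $P$ passes a random test of $J$. Using $q_J(o)\le1/\delta(o)$ for the upper bound, we obtain

$$\Big(1-\frac1e\Big)\sum_{o\in J}\delta(o)\min\{1,\,c_J(o,P)\,q_J(o)\}\ \le\ \Phi_Jf_J(P)\ \le\ \sum_{o\in J}\min\{\delta(o),\,c_J(o,P)\}.\tag{4}$$

By Theorem 1, there is a pivot system $(H_J)$ for threshold $K$ of width at most $m$. We first show that it passes many tests. Let $o$ have type 3. The system links $o$ to $K-1$ other objects, of which at most $k-\delta(o)-1$ are confirmed. Hence

$$\sum_{J\ni o}c_J(o,H_J)\ \ge\ \delta(o)+\Delta.$$

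Since $|U_J(o)|\le T(\delta(o)+\Delta)$, we also have $q_J(o)\ge1/(\delta(o)+\Delta)$. It follows that $\sum_{J\ni o}\min\{1,\,c_J(o,H_J)q_J(o)\}\ge1$. Summing the left inequality of (4) over segments gives

$$\sum_J\Phi_Jf_J(H_J)\ \ge\ (1-1/e)\,\Phi/3\ \ge\ \Phi/5.\tag{5}$$

Next we show that the chosen pivots do nearly as well. Let $\hat f_J(P)$ be the fraction of the $N$ tests of $J$ passed by $P$, and put $\eta=1/(100L)$. Then $e^{-N\eta}\le n^{-5m}$. There are fewer than $n$ segments, each with at most $n^{2m}$ subsets of size at most $m$. With probability at least $1-2n^{1-3m}\ge1/2$, both inequalities of Lemma 3 hold for all these subsets. In that event,

$$2f_J(P_J)+\eta\ \ge\ \hat f_J(P_J)\ \ge\ \tfrac12\hat f_J(H_J)\ \ge\ \tfrac14f_J(H_J)-\tfrac12\eta,$$

so $f_J(P_J)\ge f_J(H_J)/8-\eta$. Since $\sum_J\Phi_J\le L\Phi$, Inequality 5 yields

$$\sum_J\Phi_Jf_J(P_J)\ \ge\ \frac{\Phi}{40}-\frac{\Phi}{100}=\frac{3\Phi}{200}.$$

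Finally, after Step 4 the debt of $o$ has fallen by at least $\min\{\delta(o),c_J(o,P_J)\}$ for each of the at most $L$ segments $J$ containing it. It has therefore fallen by at least $1/L$ times the sum of these quantities. By the right inequality of (4), $\Phi$ falls by at least $3\Phi/(200L)$. This happens with probability at least $1/2$, which proves the lemma. $\square$

SPIN knows neither $w_K$ nor the best $\Delta$, so it tries all parameters. For $b=1,2,4,\dots$, and for each way of writing $b=mT$ with $m$ and $T$ powers of two, it runs $450L^2$ rounds. It stops as soon as $\Phi=0$.

**THEOREM 2.** *SPIN is exact for threshold $k$, runs in polynomial time, and makes $O(L^4)$ scans. For every file and every integer $0\le\Delta\le n-k$, with probability at least $1-1/n$ it holds*

$$O\Big(\big(\min\{\sqrt{nw_K},\ nw_K/\Delta\}+z_K\big)\,L^3\Big)$$

*objects, where $K=k+\Delta$. Its table of distances is not charged.*

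PROOF. SPIN stops at the latest when $b\ge n$. It thus tries $O(L^2)$ parameter pairs, which gives the bounds on scans and time.

Let $m$ be the least power of two with $m\ge2w_K$. Let $T\ge1$ be the least power of two with $T\ge\min\{\sqrt{n/m},\,n/\Delta\}$ and $mT\ge z_K$. These values satisfy Condition 3. Since $w_K\le n$ and $\Delta\le n$,

$$b=mT=O\big(\min\{\sqrt{nw_K},\ nw_K/\Delta\}+z_K\big).$$

If SPIN reaches this pair, Lemma 4 bounds the expected debt after its rounds by

$$n^2\big(1-1/(150L)\big)^{450L^2}\le1/n.$$

The debt is an integer, so it is zero with probability at least $1-1/n$. No earlier round uses a larger $b$. $\square$

### 4.3 Dispensing with the Table

When $\Delta$ is large, one global set of pivots suffices, and debts can be recomputed as objects are read. Let $\Delta\ge4$, $K=k+\Delta\le n$ and $\mu=n/\Delta$. For $P\subseteq R$, let $\ell_P(o)$ be the number of objects linked to $o$ by members of $P$.

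**LEMMA 5.** *There is a set $P^*$ of at most $24\mu w_K+z_K$ objects such that $\ell_{P^*}(o)\ge k+3\Delta/4$ for every $o\notin P^*$.*

PROOF. Call an interval of the recursive splitting *long* if it has more than $\Delta/4$ objects. The maximal intervals that are not long partition $R$. Each has at least a third of the objects of its long parent. So there are at most $12\mu$ of them, and fewer than $12\mu$ long segments.

Take a pivot system of width at most $2w_K$. Let $P^*$ consist of the outliers at threshold $K$ and the pivots of the long segments. Fix $o\notin P^*$. The object $o$ itself, and all objects linked to it within segments that are not long, lie in one interval of at most $\Delta/4$ objects. Hence $\ell_{P^*}(o)\ge K-\Delta/4$. $\square$

In the next theorem, a *word* holds one distance or $O(L)$ bits.

**THEOREM 3.** *Given $\Delta$ as above and integers $m\ge1$ and $2\le\lambda\le n$, there is an exact algorithm for threshold $k$ that makes $O(\log n/\log\lambda)$ forward scans and stores $O(\mu^2\lambda^2mL^5)$ objects and words in total. If $m\ge24\mu w_K+z_K$, it gives an answer with probability at least $1-1/n$. Its CPU time may be exponential in its memory size.*

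PROOF. Put $t=\lfloor2\log n/\log\lambda\rfloor+1$ and $m'=4\lambda mt$. If any sample or buffer below would have more than $n$ objects, load the whole file instead. Otherwise proceed in three stages. The probability statements assume the stated bound on $m$, and the hidden constants are chosen so that the failure probabilities sum to at most $1/n$.

*Sampling.* In one scan, draw a multiset $X$ of $s=O(\mu^2m'L)$ independent uniform objects. Let $c_P(o)$ be the number of members of $X$ that $P$ links to $o$. By Hoeffding's inequality and a union bound, with high probability

$$\Big|\frac ns\,c_P(o)-\ell_P(o)\Big|\le\frac\Delta8\qquad\text{for all }o\text{ and all }|P|\le m'.$$

Put $\kappa=\lceil(k+\Delta/2)s/n\rceil$. Define $\delta_P(o)=\max\{0,\kappa-c_P(o)\}$ for $o\notin P$, and $\delta_P(o)=0$ for $o\in P$. On the event above, $\delta_{P^*}$ vanishes everywhere. Moreover, if $|P|\le m'$, $o\notin P$ and $\delta_P(o)=0$, then $\ell_P(o)\ge k+3\Delta/8$.

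*Finding pivots.* Start with $P=\emptyset$, and repeat the following two scans at most $t$ times, stopping when all $\delta_P(o)$ vanish. The first scan draws $o_1,\dots,o_N$ independently with probability proportional to $\delta_P$, by reservoir sampling, where now $N=O(\lambda^2mL)$. For $Q\subseteq R$, put

$$\hat g(Q)=\frac1N\sum_{i=1}^N\frac{\delta_{P\cup Q}(o_i)}{\delta_P(o_i)}.$$

Its mean $g(Q)$ is the fraction of the total debt that remains when $Q$ is added to $P$. The function $-\hat g$ is monotone and submodular, because

$$\kappa-\delta_{P\cup Q}(o)=\min\{\kappa,\ c_{P\cup Q}(o)+\kappa\cdot\mathbf 1[o\in P\cup Q]\}$$

is a truncated coverage function of $Q$.

The second scan starts with $Q=\emptyset$ and adds each object that lowers $\hat g$ by at least $1/(4\lambda m)$. Since $\hat g(\emptyset)=1$, we have $|Q|\le4\lambda m$. By submodularity, no object can lower the final $\hat g(Q)$ by that amount. Hence

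$$\hat g(Q)\le\hat g(Q\cup P^*)+\frac{|P^*|}{4\lambda m}\le\frac1{4\lambda}.$$

Apply Lemma 3, with $\eta=1/(4\lambda)$, to the at most $n^{8\lambda m}$ possible sets $Q$. With high probability, $g(Q)\le2\hat g(Q)+2\eta\le1/\lambda$. Add $Q$ to $P$. The total debt starts at no more than $n^2$, so it is zero after $t$ repetitions. In all cases $|P|\le m'$.

*Certification.* The sample $X$ could be misleading, so we recount deterministically. The objects that $P$ links to $o$ form a set of the kind

$$\{x:\ d(h,x)\le a_h\text{ for some }h\in P\},\qquad a_h\in\mathbb R.$$

Such sets cut any $2u$ objects in at most $(2u+1)^{m'}$ ways, all determined by the distances to $P$. Pair the $2u$ objects, keep a random member of each pair, and double its weight. By Hoeffding's inequality and a union bound, some outcome changes the count of every such set by $O(\sqrt{um'L})$. Exhaustive search finds one in $O(u+m')$ words.

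In one scan, collect the objects into buffers of size $u$ and weight 1. Whenever two full buffers have equal weight, replace them by one buffer in this way. There are at most $n/(2^{j+1}u)$ replacements at weight $2^j$, each with error $O(2^j\sqrt{um'L})$. The total error is $O(nL\sqrt{m'L/u})$, which is at most $\Delta/8$ for a suitable $u=O(\mu^2m'L^3)$. The $O(L)$ remaining buffers thus estimate every $\ell_P(o)$ within $\Delta/8$, with certainty.

A last scan counts the neighbors of each member of $P$ exactly, and checks that every other object has an estimate of at least $k+\Delta/8$. If so, all outliers lie in $P$ and are reported. Otherwise the algorithm gives up. Any answer is correct, and the check succeeds whenever the first two stages do. $\square$

Suppose $\Delta=\Omega(n)$. Taking $\lambda=2$ and doubling $m$ until an answer appears gives $O(L^2)$ scans and, with high probability, total memory $\tilde O(w_K+z_K)$. If a suitable $m$ is supplied, then $\lambda=\lceil n^{1/p}\rceil$ gives $O(p)$ scans with an extra factor $O(n^{2/p})$ in memory.

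## 5. RELATED WORK

Knorr and Ng [13] introduced distance-based outliers, and Bay and Schwabacher [5] analyzed nested loop on shuffled data. SNIF [19] and DOLPHIN [2] are the closest scanning algorithms. Both come with data-dependent memory analyses, which bound the method at hand without comparing it to the optimum. Amagata et al. [1] use a main-memory proximity graph and obtain a running time governed by the number of objects that survive their filter. Their method needs random access, so it lies outside our model. We know of no earlier outlier algorithm with a guarantee against all exact scanning algorithms on each file. The criterion is adapted from the instance optimality of Fagin et al. [9].

The work closest in spirit is that of Dragan et al. [8] on the radius and diameter of graphs. They show that algorithms built from one-to-all distance queries yield certificates consisting of vertices. Their extended diameter certificate is essentially a single global set of pivots for $k=n$. They also compute the diameter with $\tilde O(\sqrt{\ell n})$ graph traversals when a stricter kind of certificate has size $\ell$, so a geometric mean appears there too. Our competitor is not restricted to one-to-all queries. Moreover, it may choose *which* $k$ neighbors of each object to certify, and this freedom is what Lemma 4 has to overcome.

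Several of our tools are borrowed. That shortest paths give the best upper bounds derivable from known distances goes back at least to Shasha and Wang [18]; see also [12]. The smallest-segment argument in Theorem 1 is the separator method of distance labeling [10], applied here to the contents of memory. Greedy selection of two-hop intermediaries appears in [7], and Bustos et al. [6] select pivots by testing them on sampled pairs. Theorem 3 combines element sampling [11], threshold selection for submodular cover [16], and merge-and-halve summaries [4, 14].

Trade-offs of the form $n^{1/p}$ are known for streaming set cover [3, 11]. They concern the bits needed when sets are listed explicitly, whereas Theorem 5 allows unlimited bits and charges for objects.

## 6. LOWER BOUNDS

In Sections 6.1 and 6.2, $r=2$ and all nonzero distances are 1 or 2. Any such assignment is a metric in which all objects are neighbors. There are no outliers, and the whole difficulty lies in proving it.

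### 6.1 Cost vs. the Optimum

**THEOREM 4.** *Let $k\le n/3$, $w\ge1$ and $\Delta\ge0$ be integers such that $D=\max\{\Delta,\lceil\sqrt{nw}\rceil\}\le k/4$. There is a distribution of files, all with $z_{k+\Delta}=0$ and $w_{k+\Delta}\le2w+4$, on which every exact algorithm for threshold $k$ needs cost*

$$\Omega\Big(\frac kn\cdot\min\Big\{\sqrt{nw},\ \frac{nw}\Delta\Big\}\Big)$$

*with probability at least $1/2$. This remains true if the files are randomly shuffled.*

PROOF. Divide the objects into a set $A$ of size $k-D$ and a set $B$ of size at least $2n/3$. Since $w\le D\le k/4$, we can split $A$ into groups $A_1,\dots,A_w$ of size at least $k/(2w)$. The algorithm may know this division, and the order of the file plays no role.

Choose a uniform *hub* $h_i$ in each $A_i$. Independently, choose uniformly random disjoint sets $B_1,\dots,B_w\subseteq B$, each of size $\lceil2D/w\rceil\le3D/w$. The pairs in $\{h_i\}\times B_i$ are *planted*. Pairs inside $A$, pairs inside $B$ and planted pairs have distance 1. All other pairs have distance 2.

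The hubs link each member of $A$ to at least $|A|+2D\ge k+\Delta$ objects. One member of $B$ links all pairs in $B$, and $|B|\ge k+\Delta$. Probing these $w+1$ objects settles the file, so $w_{k+\Delta}\le2w+4$.

Fix an exact algorithm and its random choices. Hub $i$ is *found* if one of its planted pairs is evaluated. It is found *early* if this happens among the first $q=\lfloor kn/(432D)\rfloor$ distinct pairs evaluated in $A_i\times B$.

Condition on all other hubs and their sets. Until hub $i$ is found, the run is the same as if group $i$ had no planted pairs. The first $q$ pairs evaluated in $A_i\times B$ in that run are fixed. At least $|B|-3D\ge n/3$ objects remain available for $B_i$, so each of these pairs is planted with probability at most

$$\frac{2w}k\cdot\frac{3D/w}{n/3}=\frac{18D}{kn}.$$

Hub $i$ is therefore found early with probability at most $1/24$. By Markov's inequality, with probability at least $1/2$ no more than $w/12$ hubs are found early. Assume this, and consider a run that gives an answer.

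If at least $w/6$ hubs are found, then at least $w/12$ groups receive more than $q$ evaluations each. This makes $\Omega(knw/D)$ pairs.

Otherwise, fewer than $D/2$ members of $B$ belong to an evaluated planted pair. Let $o$ be one of the at least $k/2$ non-hubs of $A$. By Lemma 1, at least $D$ objects $x\in B$ satisfy $d_G(o,x)\le2$. A path that shows this is either a single edge or ends with a planted pair. So $o$ was compared directly with more than $D/2$ members of $B$. This makes at least $kD/4\ge knw/(4D)$ pairs.

In both cases, Lemma 2(i) gives cost $\Omega(kw/D)$, as claimed. $\square$

For $k=\Theta(n)$, this matches Theorem 2 up to logarithmic factors. In particular, files of constant optimum can force cost $\Omega(\sqrt n)$ at the same threshold.

### 6.2 Memory vs. the Number of Scans

**THEOREM 5.** *Let $6\le k\le n/3$ and $p\ge1$. There is a distribution of files in a prescribed order, all with $z_{2k}=0$ and $w_{2k}\le4p+4$, with the following property. An exact algorithm for threshold $k$ that is limited to $p$ scans and $M\le(k/7)^{1/(2p)}/(20p)$ objects gives an answer with probability at most $1/4$.*

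PROOF. The file consists of a set $A$ of $\lfloor k/2\rfloor$ objects followed by a set $B$. Put $t=2p$ and $\lambda=(|A|/3)^{1/t}$, so that $tM\le\lambda/10$. Choose independent uniform hubs $h_0,\dots,h_t\in B$. Give each $o\in A$ an independent *level* in $\{0,\dots,t\}$, which is at least $j$ with probability $\lambda^{-j}$. An object of level $j$ is at distance 1 from $h_j$, and pairs inside $B$ have distance 1. All other pairs have distance 2. The hubs link every object to all of $B$, so $w_{2k}\le2(t+2)$.

Fix the algorithm's random choices. Let $d_j$ be the metric obtained by raising to 2 the distance between each object of level at least $j$ and its hub. For $1\le j\le t$, let $S_j$ be the set carried at the $j$-th crossing of the gap between $A$ and $B$, in the run on $d_{j-1}$. Let $S_j$ be empty if there is no such crossing. Call $S_j$ *lucky* if it contains an object of level at least $j$ or one of $h_j,\dots,h_t$.

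The set $S_j$ depends only on $h_0,\dots,h_{j-2}$ and on the levels truncated at $j-1$. It is therefore lucky with probability at most $M(1/\lambda+t/|B|)$. Since $t\le\lambda$ and $\lambda^2\le|B|$, some $S_j$ is lucky with probability at most $2tM/\lambda\le1/5$. Also, level $t$ is empty with probability at most $e^{-3}<1/20$. With probability at least $3/4$, neither happens; assume this.

We claim that the actual run carries $S_j$ at its $j$-th crossing. By induction and Lemma 2(iii), each pair of $A\times B$ evaluated before that crossing has an endpoint in $S_1\cup\dots\cup S_{j-1}$. These sets are not lucky, so $d$ and $d_{j-1}$ agree on all such pairs. The two runs thus coincide up to the crossing, which proves the claim.

Consequently, neither $h_t$ nor any object $o$ of level $t$ is ever carried. All edges of $G$ at such an $o$ have length 2, and at most $tM$ of them lead to $B$. At most $|A|+tM<k$ objects are then within $d_G$-distance 2 of $o$. By Lemma 1, the run gives no answer. $\square$

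For $\Delta=k=\Theta(n)$, polylogarithmic overhead thus requires $\Omega(\log n/\log\log n)$ scans. Theorem 3 attains this number with $\lambda=\Theta(L)$, given a suitable $m$.

### 6.3 Charging for Numbers

Finally, we show that Theorem 3 has no counterpart at $\Delta=0$.

**THEOREM 6.** *Let $k$ be even, with $4\le k\le n/2$. Suppose that an exact algorithm makes $p$ scans, stores at most $S$ objects and $S$ words of $O(L)$ bits, and answers with probability at least $2/3$ on every file with $z_k\le4$ and $w_k\le12$. Then $pS=\Omega(k/L)$.*

PROOF. Let $\nu=k/2-1$. Alice and Bob hold subsets of $\{1,\dots,\nu\}$ with at most one common element. Deciding whether the subsets intersect, with error at most $1/3$, requires $\Omega(\nu)$ bits of communication [17].

Put $C=6\nu+6$ and $r=C-1$. For each $i$, Alice creates an object labeled $3i$ if she holds $i$, and $3i+1$ otherwise. Bob creates one labeled $C-3i$ if he holds $i$, and $C-3i-2$ otherwise. Add two objects $u$ and $v$, and join an object labeled $a$ to them by edges of lengths $a$ and $C-a$. In the shortest-path metric, objects labeled $a$ and $a'$ are at distance

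$$\min\{a+a',\ 2C-a-a'\}.$$

They fail to be neighbors exactly when $a+a'=C$, that is, when they represent a common element. Complete the file with $n-k$ objects at distance 1 from each other and $2C$ from the rest.

The outliers are $u$, $v$, and the two objects of the common element if there is one. Probing these and one of the last $n-k$ objects settles the file. Hence $z_k\le4$ and $w_k\le12$.

Store Alice's objects first. Every object has an $O(L)$-bit description from which both players can compute distances. They can therefore simulate the algorithm by sending $O(SL)$ bits at each of at most $2p$ crossings, and its answer tells them whether the subsets intersect. $\square$

## 7. CONCLUSIONS AND FUTURE WORK

Apart from the outliers themselves, the cost of exact scanning on a given file is determined, within a logarithmic factor, by a hierarchy of pivots. An algorithm that does not know the file can achieve the geometric mean of this optimum and $n$, up to logarithmic factors and the number of outliers. For $k=\Theta(n)$ in the range of Theorem 4, no algorithm can do better in general. A margin of $\Omega(n)$ in the threshold reduces the loss to polylogarithmic factors.

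Two directions remain open. The first is the additive term $z_K$. Outliers can sometimes be certified without pivots, since two objects more than $2r$ apart cannot share a neighbor, and we do not know how to compete with such proofs. The second concerns practice. We have not tuned the logarithmic factors or run experiments, and it would be useful to have a version of Theorem 3 with polynomial CPU time.

## REFERENCES

[1] D. Amagata, M. Onizuka, and T. Hara. Fast and exact outlier detection in metric spaces: a proximity graph-based approach. In *SIGMOD*, 2021.

[2] F. Angiulli and F. Fassetti. DOLPHIN: an efficient algorithm for mining distance-based outliers in very large datasets. *ACM TKDD*, 3(1), 2009.

[3] S. Assadi and J. Sundaresan. Settling the pass complexity of streaming set cover. arXiv:2610.01007, 2026.

[4] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 3(2), 2007.

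[5] S. D. Bay and M. Schwabacher. Mining distance-based outliers in near linear time with randomization and a simple pruning rule. In *SIGKDD*, 2003.

[6] B. Bustos, G. Navarro, and E. Chávez. Pivot selection techniques for proximity searching in metric spaces. *Pattern Recognition Letters*, 24(14), 2003.

[7] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 32(5), 2003.

[8] F. Dragan, G. Ducoffe, M. Habib, and L. Viennot. Certificates in P and subquadratic-time computation of radius, diameter, and all eccentricities in graphs. In *SODA*, 2025. arXiv:1803.04660.

[9] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *JCSS*, 66(4), 2003.

[10] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *Journal of Algorithms*, 53(1), 2004.

[11] S. Har-Peled, P. Indyk, S. Mahabadi, and A. Vakilian. Towards tight bounds for the streaming set cover problem. In *PODS*, 2016.

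[12] M. Kerber and A. Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805, 2019.

[13] E. M. Knorr and R. T. Ng. Algorithms for mining distance-based outliers in large datasets. In *VLDB*, 1998.

[14] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12(3), 1980.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[16] A. Norouzi-Fard, A. Bazzi, M. El Halabi, I. Bogunovic, Y.-P. Hsieh, and V. Cevher. An efficient streaming algorithm for the submodular cover problem. In *NIPS*, 2016.

[17] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2), 1992.

[18] D. Shasha and T.-L. Wang. New techniques for best-match retrieval. *ACM TOIS*, 8(2), 1990.

[19] Y. Tao, X. Xiao, and S. Zhou. Mining distance-based outliers from large databases in any metric space. In *SIGKDD*, 2006.
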